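# A Short Proof of Generic Identifiability in Linear SDEs with Reciprocal Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

The stationary covariance of a linear stochastic differential equation (SDE) is linked to its drift matrix by the Lyapunov equation. Garcez Vicente and Salehkaleybar recently proved that the covariance generically determines the drift if the directed 2-cycles of the causal graph are disjoint and each has its own witness: a vertex, outside all 2-cycles, that is adjacent to exactly one endpoint. We give a short, self-contained proof of this theorem. We test identifiability at a drift matrix that uses none of the reciprocal edges. There, one entry of the Lyapunov equation resolves each 2-cycle, and a trace identity handles all other coefficients. A variant of the argument shows that either the disjointness of the 2-cycles or the distinctness of the witnesses can be dropped, but not both.

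## 1 Introduction

Many dynamical systems can be observed only through samples taken at equilibrium. Stationary linear SDEs model such data while allowing feedback, and the entries of their drift matrix play the role of direct causal effects (Fitch, 2019; Varando and Hansen, 2020). The basic question is whether these entries are determined by the stationary covariance once the causal graph and the diffusion matrix are given.

For graphs without directed 2-cycles, the answer is always yes (Dettling et al., 2023). For graphs with 2-cycles, Garcez Vicente and Salehkaleybar (2026, Theorem 1) found a graphical condition under which the answer is yes for generic parameters. Their proof builds a nonsingular $\binom d2\times\binom d2$ minor, where $d$ is the number of vertices, at a drift matrix in which every 2-cycle is active.

In this paper, we observe that the 2-cycles need not be active. Generic identifiability can be tested at any one admissible drift matrix, and we choose the one that retains only the edges to or from the witnesses. One endpoint of each 2-cycle is then uncorrelated with all other variables, and no determinant has to be evaluated. Our contributions are:

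- We prove the theorem of Garcez Vicente and Salehkaleybar at full strength, using one $2\times2$ matrix identity, one linear equation per 2-cycle, and one trace (Theorem 1). The only outside inputs are Lyapunov's theorem and elementary linear algebra.
- We show that the same linear equation covers overlapping 2-cycles, and separately covers shared witnesses (Theorem 2).

We consider only fully observed systems. The latent-variable results of that paper are independent of its Theorem 1 and are not treated here.

## 2 Related Work

**Identifiability in Lyapunov models.** Dettling et al. (2023) proved global identifiability for simple graphs, meaning graphs without 2-cycles. Two ingredients of our proof are due to them. One is the reduction of generic identifiability to a single parameter value (their Lemma 20). The other is the comparison of skew-symmetry with the trace of a square, which underlies their result on simple graphs (their Theorem 32). Both take a few lines, and we prove both below.

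**Graphs with 2-cycles.** The statement of Theorem 1, the notion of a witness, and the idea of a block-diagonal test point come from Garcez Vicente and Salehkaleybar (2026). Theirs is the only earlier proof we know of. It starts from a rank criterion for a kernel matrix and uses three-vertex blocks, each consisting of a 2-cycle and its witness. The blocks are analyzed by a positivity argument for matrix exponentials and by two determinant computations, one for each orientation of the witness edge. Pairs of blocks are handled by taking small coefficients and applying the Levy–Desplanques theorem, and the resulting minors are then assembled. Our proof of Theorem 1 needs none of these steps. What is new is the choice of test point, together with the single equation (4) that it makes available.

**Special parameter values.** Recke and Hansen (2026) specialize the drift to an acyclic subgraph in order to prove identifiability from higher-order cumulants under non-Gaussian noise. Dettling et al. (2024) work near diagonal drift matrices in their analysis of the lasso. Our proof of Theorem 2 also works near a diagonal matrix.

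## 3 Preliminaries

### 3.1 Stochastic differential equations

Consider the process $dX(t)=MX(t)\,dt+D\,dW(t)$ in $\mathbb R^d$. We assume that
$$C=DD^\top=\operatorname{diag}(c_1,\dots,c_d)$$
is known, with every $c_v>0$. The drift matrix $M=(m_{uv})$ is *stable* if all its eigenvalues have negative real part. The stationary covariance $\Sigma(M)$ then solves
$$M\Sigma+\Sigma M^\top+C=0. \tag{1}$$
We use Lyapunov's theorem in the following form (Horn and Johnson, 1991): for stable $M$, the linear system (1) has a unique solution $\Sigma\in\mathbb R^{d\times d}$, and this solution is symmetric and positive definite.

#### 3.1.1 Graphical Representation

Let $G=(V,E)$ be a directed graph on $V=\{1,\dots,d\}$. As usual for these models, $E$ contains all self-loops. We write $\mathbb R^E$ for the space of $d\times d$ matrices with $m_{vu}=0$ whenever $u\to v\notin E$. For distinct vertices, $u\sim v$ means that at least one of $u\to v$ and $v\to u$ is an edge. If both are edges, $\{u,v\}$ is a *2-cycle*.

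A *witness* of a 2-cycle is a vertex $k$ that lies on no 2-cycle and is adjacent to exactly one of the two endpoints. We always name the endpoints $i$ and $j$ so that
$$k\sim i,\qquad k\not\sim j.$$
There is exactly one edge between $i$ and $k$. We call it the *witness edge*; it may point in either direction.

#### 3.1.2 Problem Formulation

The model is $\mathcal M_{G,C}=\{\Sigma(M): M\in\mathbb R^E\text{ stable}\}$.

**Definition 1 (Generic identifiability).** The model $\mathcal M_{G,C}$ is *generically identifiable* if there is a proper algebraic subset $\mathcal A\subset\mathbb R^E$ such that, for all stable $M_1,M_2\in\mathbb R^E$ with $M_1\notin\mathcal A$, the equality $\Sigma(M_1)=\Sigma(M_2)$ implies $M_1=M_2$.

Garcez Vicente and Salehkaleybar require this implication only when both matrices avoid $\mathcal A$, so Definition 1 implies their definition.

If two drift matrices have the same covariance $\Sigma$, subtracting their Lyapunov equations shows that their difference $\Delta$ satisfies
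$$\Delta\Sigma+\Sigma\Delta^\top=0,\qquad \Delta\in\mathbb R^E. \tag{2}$$

**Lemma 1 (One test point suffices; Dettling et al., 2023).** *Suppose that, for some stable $M_0\in\mathbb R^E$, equation (2) with $\Sigma=\Sigma(M_0)$ has only the solution $\Delta=0$. Then $\mathcal M_{G,C}$ is generically identifiable.*

*Proof.* Cramer's rule applied to (1) gives $\Sigma(M)=P(M)/q(M)$, where $P$ and $q$ are polynomial in $M$ and $q(M)\ne0$ for stable $M$. Let $\mathcal A$ be the set of $M\in\mathbb R^E$ for which the linear map $\Delta\mapsto\Delta P(M)+P(M)\Delta^\top$ is not injective on $\mathbb R^E$. This set is algebraic, being the common zero set of the $|E|\times|E|$ minors of the map. It is proper because it omits $M_0$. For stable $M_1\notin\mathcal A$, equation (2) with $\Sigma=\Sigma(M_1)$ forces $\Delta=0$, so no other drift matrix has this covariance. ∎

## 4 Generic Identifiability under Full Observability

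We now state the theorem and give its complete proof.

**Theorem 1 (Garcez Vicente and Salehkaleybar, 2026).** *Suppose that (i) the 2-cycles of $G$ are pairwise vertex-disjoint, and (ii) each 2-cycle can be assigned a witness, with distinct 2-cycles receiving distinct witnesses. Then $\mathcal M_{G,C}$ is generically identifiable.*

*Proof.* **The test point.** By (i) and (ii), the triples $\{i,j,k\}$ formed by the 2-cycles and their witnesses are pairwise disjoint. Hence the witness edges are vertex-disjoint, and none of them contains any of the endpoints $j$.

Let $M_0\in\mathbb R^E$ have diagonal entries $-\frac12$, coefficient $1$ on each witness edge, and zeros elsewhere. It is block diagonal, with one $2\times2$ block for each witness edge $u\to v$ and $1\times1$ blocks otherwise. All its eigenvalues equal $-\frac12$, so it is stable. The matrix $\Sigma=\Sigma(M_0)$ has the same block structure. Its $1\times1$ blocks are the numbers $c_w$, and on a witness edge $u\to v$ the blocks of $M_0$ and $\Sigma$ are
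$$\begin{pmatrix}-\frac12&0\\ 1&-\frac12\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}c_u&c_u\\ c_u&c_v+2c_u\end{pmatrix}, \tag{3}$$
as substitution in (1) confirms. In particular, $\Sigma_{ik}\neq0$ for either orientation of the witness edge.

Let $\Delta$ solve (2). By Lemma 1, it suffices to show that $\Delta=0$.

**One equation per 2-cycle.** Fix a 2-cycle $\{i,j\}$ with witness $k$. Column $k$ of $\Sigma$ is supported on $\{i,k\}$, and row $j$ is supported on $\{j\}$. The $(j,k)$ entry of (2) therefore reads
$$\Delta_{ji}\Sigma_{ik}+\Delta_{jk}\Sigma_{kk}+\Sigma_{jj}\Delta_{kj}=0. \tag{4}$$
Since $j\not\sim k$, we have $\Delta_{jk}=\Delta_{kj}=0$. Hence $\Delta_{ji}=0$.

**The trace.** We now have $\Delta_{uv}\Delta_{vu}=0$ for all $u\ne v$: on 2-cycles by the previous step, and on other pairs because $\Delta\in\mathbb R^E$. Multiplying (2) on both sides by $\Sigma^{-1/2}$ shows that $B=\Sigma^{-1/2}\Delta\Sigma^{1/2}$ is skew-symmetric. Therefore
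$$-\sum_{u,v}B_{uv}^2=\operatorname{tr}(B^2)=\operatorname{tr}(\Delta^2)=\sum_{u,v}\Delta_{uv}\Delta_{vu}=\sum_v\Delta_{vv}^2\ \ge\ 0 .$$
Thus $B=0$, and so $\Delta=0$. ∎

**Remark 1.** Only the test point $M_0$ vanishes on the 2-cycles. The perturbation $\Delta$ ranges over all of $\mathbb R^E$, so the conclusion concerns the full graph $G$. Since the exceptional set $\mathcal A$ has measure zero, almost every stable drift matrix with a nonzero coefficient on every edge of $G$ is determined by its covariance.

## 5 Restrictiveness of Theorem 1

Theorem 1 asks both for disjoint 2-cycles and for distinct witnesses. The $(j,k)$ entry of (2) shows that one of these two requirements is enough. This extension is not needed for the proof above.

**Theorem 2.** *Assign a witness to each 2-cycle of $G$. If (a) the 2-cycles are pairwise vertex-disjoint, or (b) the assigned witnesses are pairwise distinct, then $\mathcal M_{G,C}$ is generically identifiable.*

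*Proof sketch.* Give the witness edges weight $\varepsilon$ and let $\varepsilon\to0$. Any limit of normalized solutions of (2) is supported on the 2-cycles. The first-order part of the $(j,k)$ entry is a sum over vertices that form a 2-cycle with $j$ and are joined to $k$ by a witness edge. Under either hypothesis, $i$ is the only such vertex, so $\Delta_{ji}=0$. The full proof is in Appendix A.1. ∎

Case (a) allows one vertex to serve as the witness of arbitrarily many 2-cycles. Case (b) allows chains and networks of overlapping 2-cycles.

**Remark 2.** The two hypotheses cannot be dropped together. Take four vertices with the edges
$$j\rightleftarrows i_1,\qquad j\rightleftarrows i_2,\qquad k\to i_1,\qquad k\to i_2,\qquad i_1\to i_2 .$$
Then $k$ is a witness of both 2-cycles. Counting self-loops, (2) has $11$ unknowns and only $10$ equations, so it has a solution $\Delta\neq0$ at every stable $M\in\mathbb R^E$. For all small $t$, the matrix $M+t\Delta$ is stable and has the same covariance as $M$.

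## 6 Conclusion and Future Work

The witness criterion follows from a test point at which the reciprocal edges are switched off. Each witness then supplies one equation that eliminates one direction of its 2-cycle, and the trace argument for simple graphs finishes the proof. The same equation relaxes the hypotheses of the criterion. We do not address 2-cycles without a witness, some of which also occur in identifiable graphs (Garcez Vicente and Salehkaleybar, 2026, Proposition 1). It would be interesting to know whether other sparse test points give equally short proofs for those graphs.

## References

Dettling, P., Drton, M., and Kolar, M. (2024). On the lasso for graphical continuous Lyapunov models. In *Proceedings of the Third Conference on Causal Learning and Reasoning*, PMLR 236. arXiv:2208.13572.

Dettling, P., Homs, R., Améndola, C., Drton, M., and Hansen, N. R. (2023). Identifiability in continuous Lyapunov models. *SIAM Journal on Matrix Analysis and Applications*, 44(4). Result numbers refer to arXiv:2209.03835.

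Fitch, K. (2019). Learning directed graphical models from Gaussian data. arXiv preprint.

Garcez Vicente, A. L. and Salehkaleybar, S. (2026). Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.

Horn, R. A. and Johnson, C. R. (1991). *Topics in Matrix Analysis*. Cambridge University Press.

Recke, C. O. and Hansen, N. R. (2026). Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142.

Varando, G. and Hansen, N. R. (2020). Graphical continuous Lyapunov models. In *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*, PMLR 124.

## Appendix

## A Proofs

### A.1 Proof of Theorem 2

*Proof.* **The test points.** Let $A\in\mathbb R^E$ have coefficient $1$ on each witness edge and zeros elsewhere. For small $\varepsilon\ge0$, the matrix $M_\varepsilon=\varepsilon A-\frac12I$ is stable. Writing $\Sigma_\varepsilon=\Sigma(M_\varepsilon)$, equation (1) becomes
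$$\Sigma_\varepsilon=C+\varepsilon S_\varepsilon,\qquad S_\varepsilon=A\Sigma_\varepsilon+\Sigma_\varepsilon A^\top .$$
The map $M\mapsto\Sigma(M)$ is continuous by Cramer's rule. Hence, as $\varepsilon\to0$, we have $\Sigma_\varepsilon\to C$ and $S_\varepsilon\to S=AC+CA^\top$. The entry $S_{uv}=A_{uv}c_v+c_uA_{vu}$ is positive if a witness edge joins $u$ and $v$, and zero otherwise.

Suppose that the model is not generically identifiable. By Lemma 1, for each small $\varepsilon>0$ there is a matrix $\Delta^\varepsilon\in\mathbb R^E$ of norm one with
$$\bigl(\Delta^\varepsilon C+C(\Delta^\varepsilon)^\top\bigr)+\varepsilon\bigl(\Delta^\varepsilon S_\varepsilon+S_\varepsilon(\Delta^\varepsilon)^\top\bigr)=0. \tag{5}$$
By compactness, $\Delta^\varepsilon$ converges along some sequence $\varepsilon\to0$ to a matrix $\Delta\in\mathbb R^E$ of norm one.

**Order zero.** Passing to the limit in (5) gives
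$$\Delta_{uv}c_v+c_u\Delta_{vu}=0\qquad\text{for all }u,v. \tag{6}$$
So $\Delta$ has zero diagonal, and $\Delta_{uv}=0$ if and only if $\Delta_{vu}=0$. Consequently, $\Delta_{uv}$ can be nonzero only if $\{u,v\}$ is a 2-cycle. In particular, the row of $\Delta$ indexed by any witness is zero.

**Order one.** Fix a 2-cycle $\{i,j\}$ with witness $k$. Since $j\not\sim k$ and $C$ is diagonal, the first bracket in (5) has $(j,k)$ entry exactly zero. Take the $(j,k)$ entry of (5), divide by $\varepsilon$, and pass to the limit. As row $k$ of $\Delta$ is zero, this leaves
$$\sum_{l}\Delta_{jl}S_{lk}=0 .$$

Under (a), the vertex $j$ lies on only one 2-cycle, so $\Delta_{jl}=0$ for $l\neq i$. Under (b), the vertex $k$ is assigned to only one 2-cycle and lies on none. It therefore meets only one witness edge, and $S_{lk}=0$ for $l\ne i$.

In both cases $\Delta_{ji}S_{ik}=0$. Since $S_{ik}>0$, we get $\Delta_{ji}=0$, and (6) gives $\Delta_{ij}=0$. This holds for every 2-cycle, so $\Delta=0$, which contradicts $\|\Delta\|=1$. ∎
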